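# A Short Hardness Proof for Minimum-Peak-Cost Temporally Repeated Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum-Peak-Cost Temporally Repeated Flow problem (MPC-TRF) asks for constant, possibly fractional flow rates on simple paths that meet a demand within a time horizon and minimise the largest cost incurred at any one moment. Anapolska, Büsing and Schieren state that this problem is strongly $\mathcal{NP}$-hard on general digraphs. We give a short proof of their theorem by a reduction from Hamiltonian Path that adds no nodes or arcs to the input graph. It needs only unit capacities, unit transit times and costs in $\{0,1\}$. We also show that acyclic instances are solvable in pseudo-polynomial time, which reveals a gap in the original reduction.

**Keywords:** Flows over time, Temporally repeated flows, Peak cost, Hamiltonian path

## 1 Introduction

A flow over time occupies each arc for a given transit time. If the flow in transit ties up a reusable resource, such as vehicles or staff, then the busiest moment determines how much of the resource must be provided. The *peak cost* of Anapolska et al. [1] measures this quantity.

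Temporally repeated flows, which go back to Ford and Fulkerson [4], feed fixed paths at constant rates for as long as the flow can still arrive on time. The main theorem of Anapolska, Büsing and Schieren [2, Theorems 3.1 and 3.2] says that minimising the peak cost over such flows is strongly $\mathcal{NP}$-hard even when the rates may be fractional. This note gives a simpler proof of that theorem.

**Related work.** For integral rates, strong $\mathcal{NP}$-hardness is shown in [1] by a reduction from 3-SAT, even on series-parallel networks. That argument uses integrality to choose between the two literals of a variable.

For fractional rates, the only earlier argument we know of is the one in [2]. It reduces from Numerical 3-Dimensional Matching (N3DM). After normalising the element sizes, it builds three layers of gadgets and an auxiliary path, and then applies an exchange argument and a bound on path packings. From [2] we take the idea that two costly arcs are used in consecutive time windows, which overlap when a path is too short.

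Long simple paths have been used before as a source of hardness for temporally repeated flows. Chen et al. [3, Theorem 3.4] prove APX-hardness of maximising the flow value in networks with gain factors. Like us, they use unit transit times within the input graph and a horizon of about twice the number of nodes. Their reduction rewards long paths through exponentially growing gains, which MPC-TRF does not have.

**Our contribution.** Section 2 fixes the notation, and Section 3 contains the whole proof. We charge only the arcs at the source and the sink of a Hamiltonian Path instance. One direction of the reduction then uses a single path, and the other evaluates the cost at a single time point. The only outside result needed is the $\mathcal{NP}$-completeness of Hamiltonian Path.

Section 4 is not needed for the proof. It shows that a known condition for polynomial solvability is sharp, and that strong hardness requires directed cycles, both unless $\mathrm{P}=\mathcal{NP}$. It also describes the gap in the reduction of [2].

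## 2 Notation and definitions

We work in the model of [2]. A *network* $\mathcal N=(G,u,\tau,c)$ consists of a digraph $G=(V,A)$ with a source $s$ and a sink $t$, together with capacities $u_a\in\mathbb N$, transit times $\tau_a\in\mathbb N_0$ and costs $c_a\in\mathbb N_0$ on the arcs. The transit time of a path $p$ is $\tau_p=\tau(p):=\sum_{a\in p}\tau_a$, and $p|_{v,w}$ is the subpath of $p$ from $v$ to $w$. Given a time horizon $T\in\mathbb N$, we write $\mathcal P$ for the set of simple $s$-$t$ paths with $\tau_p<T$.

**Definition 2.1 (Temporally repeated flow).** A temporally repeated flow $f$ is given by path rates $y\colon\mathcal P\to\mathbb Q_{\geqslant0}$ with $\sum_{p\ni a}y(p)\leqslant u_a$ for all $a\in A$. The flow on a path $p$ enters an arc $a=(v,w)\in p$ at rate $y(p)$ during the interval

$$\big[\,\tau(p|_{s,v}),\ T-\tau(p|_{v,t})\,\big), \tag{1}$$

and at no other time. Summing over all paths gives the inflow rate $f_a(\theta)$ of arc $a$ at time $\theta$. The *value* of $f$ is $|f|=\sum_{p\in\mathcal P}(T-\tau_p)\,y(p)$. We say that $f$ *uses* $p$ if $y(p)>0$.

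**Definition 2.2 (Peak cost).** The cost of $f$ at time $\theta$ and the peak cost of $f$ are

$$c(f,\theta):=\sum_{a\in A}c_a\int_{\theta-\tau_a}^{\theta}f_a(\xi)\,d\xi
\qquad\text{and}\qquad
c^{\max}(f):=\max_{\theta\in[0,T)}c(f,\theta).$$

**Definition 2.3 (MPC-TRF).** Given a network $\mathcal N$, a time horizon $T$ and a demand $D\in\mathbb N$, minimise $c^{\max}(f)$ over all temporally repeated flows $f$ with $|f|\geqslant D$.

## 3 Complexity of MPC-TRF

In our reduction, every path pays for its first and its last arc. We choose the horizon so that, on a Hamiltonian path, the first arc empties exactly while the last arc fills. On any shorter path, both arcs are full at the middle of the horizon. Such a path therefore costs twice as much, but it delivers less than twice as much flow.

**Theorem 3.1.** *It is strongly $\mathcal{NP}$-hard to decide, for an instance of MPC-TRF and a bound $z\in\mathbb Q_{\geqslant 0}$, whether some temporally repeated flow $f$ satisfies $|f|\geqslant D$ and $c^{\max}(f)\leqslant z$. This holds even if $z=1$, all capacities and transit times are $1$, all costs are $0$ or $1$, and every simple $s$-$t$ path has transit time at most $\lceil T/2\rceil$.*

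**Proof.** Deciding whether a digraph $G=(V,A)$ has a Hamiltonian path from a given node $s$ to a given node $t$ is $\mathcal{NP}$-complete [5, Section 3.1.4 and Problem GT39]. Let $k:=|V|-2$. We may assume that $k\geqslant1$, and also that $(s,t)\notin A$, since this arc then lies on no Hamiltonian $s$-$t$ path.

Give every arc of $G$ capacity $1$ and transit time $1$. The arcs leaving $s$ and the arcs entering $t$ have cost $1$, and all other arcs have cost $0$. Set

$$T:=2k+1,\qquad D:=k,\qquad z:=1.$$

Every simple $s$-$t$ path $p$ satisfies $2\leqslant\tau_p\leqslant k+1=\lceil T/2\rceil<T$, and it is Hamiltonian exactly if $\tau_p=k+1$. It has exactly two arcs of cost $1$, its first and its last. By (1), its flow enters these arcs during

$$I_p:=[0,\ 2k+1-\tau_p)\qquad\text{and}\qquad J_p:=[\tau_p-1,\ 2k),$$

respectively. Hence every temporally repeated flow $f$ satisfies

$$c(f,\theta)=\sum_{p\in\mathcal P}y(p)\int_{\theta-1}^{\theta}\big(\mathbb 1_{I_p}(\xi)+\mathbb 1_{J_p}(\xi)\big)\,d\xi. \tag{2}$$

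First, let $p$ be a Hamiltonian $s$-$t$ path, and send flow at rate $1$ along $p$ alone. This respects the capacities and has value $T-(k+1)=D$. The intervals $I_p=[0,k)$ and $J_p=[k,2k)$ are disjoint, so by (2) the peak cost is at most $1$.

Conversely, let $f$ have peak cost at most $1$ and use no Hamiltonian path. Every path $p$ used by $f$ has $\tau_p\leqslant k$, so both $I_p$ and $J_p$ contain $[k-1,k)$. Thus (2) gives $c(f,k)=2\sum_{p}y(p)$, and

$$|f|=\sum_{p\in\mathcal P}(T-\tau_p)\,y(p)\ \leqslant\ (2k-1)\sum_{p\in\mathcal P}y(p)\ =\ \Big(k-\frac12\Big)\,c(f,k)\ <\ D.$$

So a flow of value at least $D$ and peak cost at most $1$ exists if and only if $G$ has a Hamiltonian $s$-$t$ path. The construction takes polynomial time and all its numbers are at most $2|V|$, so the hardness is strong. $\square$

The optimisation version follows from the same instances.

**Theorem 3.2.** *Computing an optimal solution of MPC-TRF is strongly $\mathcal{NP}$-hard.*

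**Proof.** We may assume that $t$ is reachable from $s$. The instance above is then feasible, because any simple $s$-$t$ path at rate $1$ meets the demand. If $G$ has a Hamiltonian $s$-$t$ path, then an optimal flow has peak cost at most $1$, and so it uses such a path. Inspecting the paths of an optimal flow therefore decides Hamiltonian Path. $\square$

## 4 Efficiently solvable special cases

Two tractable cases explain the choice of the horizon and the role of directed cycles in our reduction.

### 4.1 Long time horizon

MPC-TRF is solvable in polynomial time if every simple $s$-$t$ path has transit time at most $\lfloor T/2\rfloor$ [2, Theorem 4.1]. By Theorem 3.1, replacing $\lfloor T/2\rfloor$ with $\lceil T/2\rceil$ in this condition already makes the problem strongly $\mathcal{NP}$-hard.

### 4.2 Acyclic networks

In an acyclic network every walk is a simple path. We can therefore apply the time expansion of Ford and Fulkerson [4], once for each possible transit time of a path.

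**Theorem 4.1.** *On acyclic networks, MPC-TRF is solvable in time polynomial in the input size and $T$.*

**Proof.** For $\ell\in\{0,\dots,T-1\}$, let $G_\ell$ be the digraph with nodes $(v,i)$ for $v\in V$ and $i\in\{0,\dots,\ell\}$. For every $a=(v,w)\in A$ and every integer $0\leqslant i\leqslant\ell-\tau_a$, it has an arc $a_i$ from $(v,i)$ to $(w,i+\tau_a)$. Since $G$ is acyclic, so is $G_\ell$, and the $(s,0)$-$(t,\ell)$ paths of $G_\ell$ correspond bijectively to the paths $p\in\mathcal P$ with $\tau_p=\ell$.

Non-negative path rates $y$ thus induce a static $(s,0)$-$(t,\ell)$ flow $x^\ell$ in each $G_\ell$. Conversely, path decomposition turns any family of such flows into path rates that induce it. The capacity and demand constraints become

$$\sum_{\ell,i}x^\ell(a_i)\leqslant u_a\quad\text{for all }a\in A,
\qquad
\sum_\ell (T-\ell)\,|x^\ell|\geqslant D,$$

where $|x^\ell|$ is the value of $x^\ell$. Writing $\lambda$ for the length of an interval, we obtain from (1) that

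$$c(f,\theta)=\sum_{\ell,a,i}c_a\cdot\lambda\big([i,\,i+T-\ell)\cap[\theta-\tau_a,\,\theta)\big)\cdot x^\ell(a_i).$$

For fixed $\theta$, this is linear in the flows $x^\ell$. As a function of $\theta$, it is continuous, affine between consecutive integers, and zero at $T$. The peak is therefore attained in $\{0,\dots,T-1\}$. Minimising a common upper bound on these $T$ costs, subject to non-negativity, flow conservation and the constraints above, is a linear programme of size polynomial in the input size and $T$. $\square$

**Remark 4.2.** The reduction in [2] maps an N3DM instance with $3m$ elements and bound $B$ to an acyclic network with horizon $B+6$. N3DM remains $\mathcal{NP}$-complete when $B$ is polynomially bounded [5]. By Theorem 4.1, that reduction therefore cannot be correct unless $\mathrm{P}=\mathcal{NP}$. Its last step infers, from the absence of $m$ disjoint paths of a certain length, that such paths carry at most $m-1$ units of flow. This inference needs integral rates, since paths with fractional rates may share an arc of capacity $1$. The theorem stated in [2] is nevertheless true, as Section 3 shows.

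## 5 Conclusion

Strong $\mathcal{NP}$-hardness of MPC-TRF with fractional rates follows from Hamiltonian Path by charging the arcs at the two terminals and choosing a suitable horizon. Fractional rates cause no difficulty, because all non-Hamiltonian paths reach their highest cost at a common time point, so mixing them gains nothing. The hard instances lie just outside the tractable case of long horizons, and their directed cycles cannot be avoided in a proof of strong hardness unless $\mathrm{P}=\mathcal{NP}$.
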